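# FLOW RANGES IN ARBORESCENCES

Claude

*Autonomous unpublished manuscript*

Glover studied four linear programs in which the sums of $n$ variables over a nested family of sets have finite lower and upper bounds. The first maximizes a linear function. The other three require that function to reach a prescribed level, and ask for the largest or smallest value of one of the sums. Solving them separately for every sum takes at least quadratic time. We show that, after $O(n\log n)$ operations of preprocessing, the optimal value for any sum and any level can be found in $O(\log n)$ operations. The exact ranges of all the sums therefore cost $O(n\log n)$ in total. For continuous variables this is best possible in the algebraic computation tree model.

We also treat series-parallel networks with $m$ arcs, finite bounds and a linear weight on every arc, where all the ranges are found in $O(m\log^5 m)$ operations. Both algorithms are deterministic, and both apply to integer flows when the bounds are integers.

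## 1. Introduction

An enumeration method for integer programming needs to know how far each variable, and each constrained sum of variables, can move before the objective falls below a target. Glover [6] gave exact methods for this question when the constrained sets are nested. His methods treat one sum at a time, by shifting flow in an arborescence until the target is reached.

This paper shows that all the sums can be treated together in $O(n\log n)$ time. Each arc has a piecewise linear value function, and together these functions can have order $n^2$ pieces. We store them all in a table of size $O(n\log n)$, in which each can be searched like an explicit balanced tree (Theorem 1). Any one of Glover's range problems is then solved in logarithmic time (Theorem 3, the main result). A second construction gives polylogarithmic time per arc on series-parallel networks (Theorem 4). We close with a matching lower bound for arborescences (Theorem 5) and the integer case (Theorem 6).

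## 2. Notation and Problem Statement

Let $n\ge2$, and let $S_1,\dots,S_m$ be distinct nonempty subsets of $\{1,\dots,n\}$, any two of which are disjoint or comparable by inclusion. As in [6], $S_j=\{j\}$ for $j\le n$ and $S_m=\{1,\dots,n\}$. Thus $m<2n$. Put $f_k=\sum_{j\in S_k}x_j$ and $Ax=\sum_j a_jx_j$, and consider the constraints

$$L_k\le f_k\le U_k,\qquad k=1,\dots,m,\tag{1}$$

$$Ax\ge a_0.\tag{2}$$

All data are finite real numbers of either sign. Glover's problems are the following.

I. Find the maximum of $Ax$ under (1).

II. Find the maximum or minimum of $f_m$ under (1) and (2).

III. Do the same for a given variable $x_p$.

IV. Do the same for a given sum $f_p$, $n<p<m$.

The sets are given by their inclusion tree. Time means the worst-case number of arithmetic operations, comparisons and pointer operations. In the integer case we also round one number per answer.

Problem I is well understood. Its greedy solution is a case of the greedy algorithm for generalized polymatroids [5]. Booth and Tarjan [1] find minimum cost flows in series-parallel networks, a class that includes Problem I, in $O(m\log m)$ time. Faaland [3] and Vidal, Gribel and Jaillet [12] treat special cases. Kolmogorov, Pock and Rolínek [7] solve the dual type of problem in $O(n\log n)$ time on trees and $O(n\log\log n)$ time on chains. We claim no improvement for one isolated problem.

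Problems II–IV, however, have $2m$ instances for each $a_0$, and a full tightening of the bounds needs all of them. Even a linear-time method takes order $n^2$ time if it is applied to each instance separately. Simultaneous tightening has been studied for two sum constraints [9], and by shortest paths for cardinality constraints with costs [10]. We know of no earlier subquadratic bound for arbitrary nested families or for series-parallel networks.

Several of our tools are borrowed. The recursion in Lemma 1 is the familiar one behind [1] and [7]. Treating the sink as a variable is a symmetric form of the change of variables in [6, §6.2], and the rounding principle of §9 is Theorem 9 of [6]. We also use persistent search trees [2], heavy paths [11], and a staged search in the spirit of [8]. Merging trees built on a common set of keys, and searching two sorted lists at once, are folklore. The new ingredients are the merging rule of §4, which serves both directions of every arc within the same time bound, and the implicit value functions of §7.

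## 3. An Unrooted Network Representation

In the arborescence of [6], each set $S_k$ is a node. Its outgoing arc carries $f_k$ to the smallest set that properly contains it, and arc $m$ ends at a sink.

Give the sink a variable of its own, equal to $-f_m$, with weight zero. Split every node with more than two entering arcs into nodes with two entering arcs each. The new arcs receive the redundant bounds $\pm\sum_{j\le n}\max\{|L_j|,|U_j|\}$. Ignoring directions, we obtain a tree with $N=n+1$ leaves, called *terminals*, and $N-2$ nodes of degree three, called *junctions*.

Sort and renumber the terminals so that $a_1\ge\dots\ge a_N$. Vectors now have $N$ coordinates, and $\Sigma x$ denotes the sum of the coordinates of $x$. Every flow satisfies $\Sigma x=0$.

Regard each edge as two opposite arcs $e$ and $\bar e$. Let $S_e$ be the set of terminals on the tail side of $e$, and let $f_e=\sum_{j\in S_e}x_j$. Since $f_{\bar e}=-f_e$, we put $L_{\bar e}=-U_e$ and $U_{\bar e}=-L_e$. Minimizing $f_e$ is the same as maximizing $f_{\bar e}$, so only maximization need be discussed.

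If $e$ leaves a junction, its *predecessors* are the two arcs $g,h\ne\bar e$ that enter the junction. The sets $S_g,S_h,S_{\bar e}$ then partition the terminals. Define

$$X_e=\{x\in X_g+X_h: L_e\le\Sigma x\le U_e\}.$$

If $e$ leaves terminal $j$, let $X_e$ consist of the vectors with $L_e\le x_j\le U_e$ and all other coordinates zero. The arcs can be ordered so that predecessors come first: take those pointing toward the sink, working inward, and then the others, working outward.

For every $e$, the feasible set of (1) is

$$\{x\in X_e+X_{\bar e}:\Sigma x=0\}.\tag{3}$$

Indeed, (3) imposes the bounds of every edge in at least one direction, and the two directions are equivalent when $\Sigma x=0$. Finally, let

$$\varphi_e(t)=\max\{Ax:x\in X_e,\ \Sigma x=t\}.$$

## 4. An Algorithm for Problem I at Every Arc

### 4.1 *Describing the Value Functions.*

Given a vector $d\ge0$, lay intervals of lengths $d_1,\dots,d_N$ end to end along $[0,\Sigma d]$. For $0\le s\le\Sigma d$, let $d[s]$ be the vector whose $j$th coordinate is the length of the part of the $j$th interval lying in $[0,s]$. This is the greedy solution of a continuous knapsack problem. For any nonincreasing weights it is optimal among the vectors $y$ with $0\le y\le d$ and $\Sigma y=s$. For strictly decreasing weights it is the only optimum.

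We say that $(b,d)$ *describes* a set $X$ if two conditions hold:

- The values of $\Sigma x$ on $X$ form the interval $[\Sigma b,\Sigma b+\Sigma d]$.
- For each $s\in[0,\Sigma d]$, the vector $b+d[s]$ lies in $X$ and is optimal among the members of $X$ with the same sum. This holds for all nonincreasing weights, with uniqueness for strictly decreasing weights.

**LEMMA 1.** (i) *If $(b,d)$ and $(b',d')$ describe sets $X$ and $X'$ supported on disjoint sets of indices, then $(b+b',d+d')$ describes $X+X'$.*

(ii) *Let $(b,d)$ describe $X$, and put $\alpha=\max\{0,L-\Sigma b\}$ and $\beta=\min\{\Sigma d,U-\Sigma b\}$. The set $\{x\in X:L\le\Sigma x\le U\}$ is empty if $\alpha>\beta$. Otherwise it is described by $(b+d[\alpha],\,d[\beta]-d[\alpha])$.*

*Proof.* (i) The ranges of the sums add. Also $(d+d')[s]=d[s_1]+d'[s_2]$ for some $s_1+s_2=s$, so the proposed vector lies in $X+X'$. Any member of $X+X'$ with the same sum is no better than $b+d[r]+b'+d'[r']$ for some $r+r'=s$. By the knapsack property, this is no better than the proposed vector. With strictly decreasing weights, equality in both comparisons forces the vectors to coincide.

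(ii) The admissible values of $s$ form $[\alpha,\beta]$, and $d[\alpha]+(d[\beta]-d[\alpha])[s]=d[\alpha+s]$ for $0\le s\le\beta-\alpha$. ∎

For an arc leaving terminal $j$, take $b^e_j=L_e$ and $d^e_j=U_e-L_e$, with all other coordinates zero. Lemma 1 then gives a pair $(b^e,d^e)$ describing each $X_e$, unless some $X_e$ is empty and (1) is infeasible. With $\ell_e=\Sigma b^e$,

$$\varphi_e(\ell_e+s)=Ab^e+A(d^e[s]).\tag{4}$$

Of $b^e$ we keep only the numbers $\ell_e$ and $Ab^e$. The difficulty is to store the vectors $d^e$, which can have order $n^2$ nonzero entries altogether.

### 4.2 *A Shared Table.*

Call $\{1,\dots,N\}$ a *block*. Divide each block with more than one index into two blocks of consecutive indices, its *halves*, whose sizes differ by at most one. There are $O(\log N)$ levels, and the blocks on one level are disjoint. In the layout of a vector $d$, the *interval of a block* is the union of the intervals of its indices.

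A *record* on a block $I$ represents a nonnegative vector $y$ supported on $I$. A *list* of records on $I$ represents the sum of their vectors. The record stores $\Sigma y$ and $Ay$. For each half of $I$ it also stores, by pointers, a list representing the restriction of $y$ to that half. Records are never altered, so they may be shared.

A list on $I$ induces a list on either half, by concatenating the lists stored in its records. Hence a list on the top block induces a list on every block. We shall keep the length of the list for $d^e$ on $I$ at most

$$w_e(I)=\begin{cases}0&\text{if }I\cap S_e=\emptyset,\\ 1&\text{if }I\text{ meets both }S_e\text{ and }S_{\bar e},\\ 2&\text{if }I\subseteq S_e.\end{cases}\tag{5}$$

A step from a block to one of its halves then takes constant time. During such a *descent* we can maintain the ends of the current interval and, by (4), the values of $\varphi_e$ there.

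An arc leaving terminal $j$ receives one record on each block containing $j$. An arc $e$ with predecessors $g,h$ is processed as follows.

1. *Add.* Start at the top block with the lists for $d^g$ and $d^h$. If the current block meets **all three** of $S_g,S_h,S_{\bar e}$, create one record. Obtain its two totals by addition, and its lists by applying this instruction to both halves. Otherwise return the concatenation of the two current lists and descend no further.

2. *Locate.* The result represents $d=d^g+d^h$. Compute $\alpha$ and $\beta$ of Lemma 1(ii) for $b=b^g+b^h$ and the bounds $L_e,U_e$. Stop if $\alpha>\beta$. Otherwise find $A(d[\alpha])$ by one descent, and so obtain $\ell_e$ and $Ab^e$.

3. *Trim.* Start again at the top block. Let $[s,s']$ be the interval of the current block in the layout of $d$, and use the first case that applies.

   (a) If $s'\le\alpha$ or $s\ge\beta$, return the empty list.

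   (b) If $[s,s']\subseteq[\alpha,\beta]$, return the current list.

   (c) Create one record. For a single index its entry is the length of $[s,s']\cap[\alpha,\beta]$. For a larger block, apply this instruction to both halves and add the totals.

To carry out the test in instruction 1, we also store the incidence vector of each $S_e$ in the same form, using instruction 1 alone. Descending these lists in step with the others gives $|I\cap S_g|$ and $|I\cap S_h|$, and hence $|I\cap S_{\bar e}|$.

**THEOREM 1.** *In $O(n\log n)$ time and space, the algorithm either finds an empty $X_e$, or computes for every arc $e$ the numbers $\ell_e$ and $Ab^e$ and a representation of $d^e$ whose list lengths are bounded by* (5).

*Proof.* The $j$th coordinate of $d[\beta]-d[\alpha]$ is the length of the overlap of the $j$th interval with $[\alpha,\beta]$. So the instructions implement Lemma 1.

Assume (5) for $g$ and $h$, and consider any block $I$ after instruction 1. If $I$ meets all three sets, so does every block containing it. Then $I$ is reached and receives one record, as (5) allows. Otherwise its induced list is the concatenation of those for $g$ and $h$, of length at most $w_g(I)+w_h(I)$. There are three cases.

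- If $I$ misses $S_e$, this number is $0$.
- If $I$ meets $S_e$ and $S_{\bar e}$, it misses one of $S_g,S_h$ and is not contained in the other. The number is $1$.
- If $I\subseteq S_e$, the number is $1+1$, $2+0$ or $0+2$.

Thus (5) holds after instruction 1, and the same argument covers the incidence vectors. In case 3(c), $\alpha$ or $\beta$ lies strictly between $s$ and $s'$, so the list being replaced is nonempty. Trimming therefore lengthens no list, and (5) holds for $e$.

Case 3(c) occurs for at most two blocks per level. Hence instructions 2 and 3 cost $O(\log N)$ per arc, as does an arc leaving a terminal.

Instruction 1 costs $O(1)$ per arc and $O(1)$ per record created. We count these records by blocks. A record on $I$ is created for $e$ only if all three branches at the tail of $e$ meet $I$. That junction then has degree three in the smallest subtree containing the terminals of $I$. This subtree has $|I|$ leaves, and so fewer than $|I|$ nodes of degree three. Each junction is the tail of three arcs. Over all arcs, instruction 1 therefore creates fewer than $3|I|$ records on $I$, and fewer than $3N$ on each level. The incidence vectors double this count. ∎

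## 5. Properties of Optimal Solutions

Suppose that no $X_e$ is empty, and fix an arc $e$. By (3) and Lemma 1(i), the system (1) is feasible exactly when $s^0=-\ell_e-\ell_{\bar e}$ lies in $[0,\Sigma d^e+\Sigma d^{\bar e}]$. Assume that it does, and put

$$x^0=b^e+b^{\bar e}+(d^e+d^{\bar e})[s^0].$$

Let $t^0$ be the value of $f_e$ at $x^0$. Let $r$ be an index whose interval in the layout of $d^e+d^{\bar e}$ contains $s^0$. One descent through the concatenated lists, which have at most four records, finds $r$, $t^0$ and $Ax^0$.

For each value $t$ of $f_e$ that is feasible for (1), a best solution with $f_e=t$ is

$$x^e(t)=b^e+d^e[t-\ell_e]+b^{\bar e}+d^{\bar e}[-t-\ell_{\bar e}].\tag{6}$$

Its weight is $\varphi_e(t)+\varphi_{\bar e}(-t)$, and $x^e(t^0)=x^0$.

Let $K_1$ be the interval of those $\tau$ for which $\varphi_e(t^0+\tau)$ is defined. Let $K_2$ be the corresponding interval for $\varphi_{\bar e}(-t^0-\tau)$. Both contain zero. Define $C_i$ on $K_i$ to be zero for $\tau<0$, and for $\tau\ge0$ put

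$$C_1(\tau)=\varphi_e(t^0)-\varphi_e(t^0+\tau)+a_r\tau,$$

$$C_2(\tau)=\varphi_{\bar e}(-t^0)-\varphi_{\bar e}(-t^0-\tau)-a_r\tau.$$

**THEOREM 2.** *Suppose that* (1) *is feasible. The vector $x^0$ solves Problem* I *and does not depend on $e$. Both $C_1$ and $C_2$ are nondecreasing. If $\sigma=Ax^0-a_0\ge0$, the maximum of $f_e$ under* (1) *and* (2) *is $t^0+\tau^*$, where*

$$\tau^*=\max\{\tau\in K_1\cap K_2:C_1(\tau)+C_2(\tau)\le\sigma\}\ge0.$$

*Proof.* By (3) and Lemma 1(i), $x^0$ is optimal for all nonincreasing weights. It is the only optimum for the weights $(N,N-1,\dots,1)$, so every $e$ yields the same vector.

In $x^0$ the intervals with $j<r$ are fully used and those with $j>r$ are unused. For $\tau>0$, the slopes of $C_1$ are therefore of the form $a_r-a_j$ with $j\ge r$, and those of $C_2$ are of the form $a_j-a_r$ with $j\le r$. All are nonnegative.

Finally, for $\tau\ge0$ the weight of $x^e(t^0+\tau)$ is $Ax^0-C_1(\tau)-C_2(\tau)$. ∎

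Computing $t^0$ for the arc leaving each terminal gives all of $x^0$ in $O(n\log n)$ time.

## 6. Algorithms for Problems II, III and IV

### 6.1 *The Optimal Value.*

We descend the lists for $e$ and $\bar e$ together. Let $I_1,I_2$ be the current blocks, and let $J_1\subseteq K_1$ and $J_2\subseteq K_2$ be their intervals, expressed in the coordinate $\tau$. If $I_i$ has halves, their intervals meet at a point $\tau_i$, and $C_i(\tau_i)$ is available in constant time. To *move right* or *left* in descent $i$ is to pass to the half on that side of $\tau_i$. (For $i=2$ the indices run from right to left.)

1. Begin with the top block in both descents.

2. While both blocks have halves, compare $C_1(\tau_1)+C_2(\tau_2)$ with $\sigma$. If it is at most $\sigma$, move right in a descent with the smaller $\tau_i$. Otherwise move left in a descent with the larger $\tau_i$.

3. While one block $I_k$ is a single index and the other, $I_i$, is not, move in descent $i$. Move right if $\tau_i$ lies to the left of $J_k$, and left if it lies to the right of $J_k$. If $\tau_i\in J_k$, move right when $C_1(\tau_i)+C_2(\tau_i)\le\sigma$, and left otherwise.

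4. When both blocks are single indices, return the largest $\tau\in J_1\cap J_2\cap[0,\infty)$ with $C_1(\tau)+C_2(\tau)\le\sigma$.

*Justification.* We show that $\tau^*\in J_1\cap J_2$ throughout.

In the first case of instruction 2, let $\tau=\min\{\tau_1,\tau_2\}$. If $\tau\le0$, then $\tau\le\tau^*$. If $\tau>0$, then $\tau\in K_1\cap K_2$, since $K_i$ contains $0$ and $\tau_i$. Monotonicity gives $C_1(\tau)+C_2(\tau)\le\sigma$, and again $\tau\le\tau^*$.

In the second case, $\tau^*\ge\max\{\tau_1,\tau_2\}$ would give $C_1(\tau^*)+C_2(\tau^*)>\sigma$, which is false. So both moves retain $\tau^*$.

Instruction 3 is correct because $\tau^*\in J_k$ and $C_1+C_2$ is nondecreasing. It takes constant time per move, because (4) is linear on the interval of a single index. For the same reason, instruction 4 only solves a linear inequality. Every move descends one level, so the total time is $O(\log n)$.

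### 6.2 *An Optimal Solution.*

Let $t\ge t^0$ be feasible. By (6), coordinate $j\in S_e$ of $x^e(t)-x^0$ is the length of the overlap of the $j$th interval of $d^e$ with $[t^0-\ell_e,\,t-\ell_e]$. Descend into just those blocks whose overlap has positive length. These are the blocks that contain a changed coordinate in $S_e$. Treat the decreases on $S_{\bar e}$ in the same way.

If $D$ of the original variables change, at most $D+1$ terminals do. Each traversal then enters at most $\min\{2^k,D+1\}$ blocks on level $k$. Summing over the levels completes the proof of our main result.

**THEOREM 3.** *In $O(n\log n)$ time and space one can either show that* (1) *is infeasible, or find an optimal solution $x^0$ of Problem* I *and a table with the following properties. For any $p\le m$ and any $a_0\le Ax^0$:*

(i) *The maximum and minimum of $f_p$ under* (1) *and* (2) *are found in $O(\log n)$ time.*

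(ii) *A solution that attains either extreme, and maximizes $Ax$ among such solutions, is found in time $O(\log n+D\log(2n/D))$. It is given by listing the $D$ coordinates in which it differs from $x^0$.*

*In particular, the optimal values of all $2m$ instances of Problems* II–IV *for a given $a_0$ are found in $O(n\log n)$ time.*

The second term in (ii) is read as zero when $D=0$, and the whole bound is always $O(n)$. If $a_0>Ax^0$, Problems II–IV are infeasible. The table does not depend on $a_0$, so it remains valid when the target is raised.

## 7. An Algorithm for Series-Parallel Networks

A two-terminal series-parallel network is a single arc, or the series or parallel composition of two such networks. We suppose that the compositions are given. Add a return arc between the terminals and consider circulations. There are $m\ge2$ arcs, each with finite bounds and a weight $a_k$, and (2) now reads $\sum_k a_kf_k\ge a_0$. After changing signs, we may assume that the arcs of each component point from its first terminal to its second.

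An arborescence takes this form when its sources are identified. A concave piecewise linear weight on any arc can be represented by parallel arcs, one per piece. Series composition adds slopes, so the common ordering used in §4 is no longer available.

**THEOREM 4.** *For such a network, $O(m\log^5m)$ time suffices either to detect that the bounds are infeasible, or to build a table with the following property. For any arc $p$ and any $a_0$, one can decide whether* (2) *can be met, and if so find the maximum and minimum of $f_p$, in $O(\log^4m)$ time.*

The feasible throughputs of each component form an interval, so one pass decides feasibility. We assume feasibility for the rest of the proof.

### 7.1 *Staircases and Links.*

For a component $v$ with $|v|$ arcs, let $\varphi_v(t)$ and $\psi_v(t)$ be the greatest weights inside and outside $v$ when $t$ units pass through it. For the whole two-terminal network, $\psi_v$ is the weight function of the return arc. Write

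$$(\psi\,\square\,\chi)(t)=\max_s\{\psi(t-s)+\chi(s)\},\qquad \check\chi(t)=\chi(-t).$$

If $v$ is composed of $u$ and $w$, then

$$\begin{aligned}\varphi_v&=\varphi_u+\varphi_w,&\psi_u&=\psi_v+\varphi_w&&\text{(series)},\\ \varphi_v&=\varphi_u\,\square\,\varphi_w,&\psi_u&=\psi_v\,\square\,\check\varphi_w&&\text{(parallel)}.\end{aligned}\tag{7}$$

All these functions are concave and piecewise linear on nonempty compact intervals. By induction, $\varphi_v$ has at most $|v|$ pieces. The greatest total weight when $f_p=t$ is $V_p(t)=\psi_p(t)+\varphi_p(t)$. For the return arc, use the two functions of the whole network.

The *staircase* $\Gamma(\psi)$ is the set of pairs $(t,\lambda)$ such that $\lambda$ is a supergradient of $\psi$ at $t$. Each point carries the value $z=\psi(t)$. The staircase is a path of horizontal and vertical pieces that begins and ends with a vertical ray. Order it by increasing $t-\lambda$, and add two end symbols $-\infty$ and $+\infty$. The definition of a supergradient gives

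$$\begin{aligned}(t,\lambda)\in\Gamma(\psi),\ (t,\mu)\in\Gamma(\chi)&\ \Rightarrow\ (t,\lambda+\mu)\in\Gamma(\psi+\chi),\\ (t,\lambda)\in\Gamma(\psi),\ (s,\lambda)\in\Gamma(\chi)&\ \Rightarrow\ (t+s,\lambda)\in\Gamma(\psi\,\square\,\chi),\end{aligned}\tag{8}$$

and in both cases the values add.

A *test* calls each point early or late, so that every early point precedes every late one. The symbol $-\infty$ is early and $+\infty$ is late. A *bracket* is a straight stretch of the staircase with an early first end and a late last end, given with its equation and its values. A function is *explicit* if its staircase is stored as $O(m)$ straight pieces in a balanced tree.

A *link* from $\psi$ to $\psi'$ provides two things.

(A) A nondecreasing map $\pi:\Gamma(\psi)\to\Gamma(\psi')$ that fixes the end symbols and is computable in $O(\log m)$ time. It may send finite points to end symbols.

(B) For any straight stretch of $\Gamma(\psi)$ with ends $P,Q$ and $\pi(P)<\pi(Q)$, a division of $\Gamma(\psi')$ between $\pi(P)$ and $\pi(Q)$ into $O(m)$ straight stretches. Their number, and any one of them specified by rank, can be found in $O(\log m)$ time.

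**LEMMA 2.** *If $\psi$ is reached from an explicit function by $O(\log m)$ links, a bracket for a constant-time test on $\Gamma(\psi)$ can be found in $O(\log^4m)$ time.*

*Proof.* Composing the test with the maps $\pi$ gives a test on each staircase of the chain, at a cost of $O(\log^2m)$ per point. Find a bracket on the explicit staircase by binary search. If $P,Q$ are the ends of a bracket on one staircase, then $\pi(P)$ is early and $\pi(Q)$ is late on the next. A binary search using (B) gives a bracket there. There are $O(\log m)$ searches, each making $O(\log m)$ tests. ∎

**LEMMA 3.** *If $\chi$ is explicit, a pointer to $\chi$ provides a link from $\psi$ to $\psi\,\square\,\chi$. It also provides a link from $\psi$ to $\psi+\chi$ if the two domains meet.*

*Proof.* For the sum, let $\mu(t)$ be the supergradient of $\chi$ at $t$ that is nearest zero. Put $\pi(t,\lambda)=(t,\lambda+\mu(t))$. If $t$ lies to the left or right of the domain of $\chi$, use $-\infty$ or $+\infty$ respectively. This gives (A).

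If $PQ$ is vertical, so is the stretch between its images. If $PQ$ is horizontal at height $\lambda$, then by (8) that stretch is a stretch of $\Gamma(\chi)$ raised by $\lambda$. The tree for $\chi$ therefore gives (B).

For the convolution, exchange the roles of the two coordinates. Every $\lambda$ occurs on $\Gamma(\chi)$, so finite points have finite images. ∎

### 7.2 *Edited Copies.*

Lemma 3 alone would give chains as long as the depth of the network. To shorten them we absorb small components by a second kind of link. Consider the maps

$$T_{\tau,\mu,\kappa}:(t,\lambda,z)\mapsto(t+\tau,\ \lambda+\mu,\ z+\mu t+\kappa).$$

They form a group, with constant-time composition and inversion.

An *edited copy* of $\psi$ is a staircase $\Gamma(\psi')$ stored as a sequence of $O(m)$ items. Each item is either an explicit straight piece, or the image of a closed stretch of $\Gamma(\psi)$ under one of these maps. Each copied stretch must begin, in $\Gamma(\psi)$, where the preceding copied stretch ends. A copied item stores only its map and its ends.

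If there are no copied items, $\psi'$ is explicit. Otherwise the sequence is a link from $\psi$ to $\psi'$. Let $\pi$ send a point to its first copy, or to $-\infty$ or $+\infty$ if it precedes or follows all copied stretches. Between $\pi(P)$ and $\pi(Q)$ there lie only explicit pieces and copies of parts of the straight stretch $PQ$. So the ends of the items supply the division in (B).

Keep the items in a balanced tree. Each node holds a map to be applied to its whole subtree, the size of that subtree, and its extreme ends in both staircases. Searching, splitting, joining, and applying a map to a whole tree then take $O(\log m)$ time. Copying the nodes that are changed preserves all earlier versions [2].

**LEMMA 4.** *Let $\psi'$ be explicit, or an edited copy of a function $\psi$ as in Lemma 2. Let $\chi$ be given by its $k\le m$ linear pieces. Then $\psi'\,\square\,\chi$, and $\psi'+\chi$ if the domains meet, can be stored in the same way in $O((k+1)\log^4m)$ time. This adds $O(k+1)$ items and no link.*

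*Proof.* Adding $\chi$ amounts to adding an affine function, performing at most $k$ edits of type (a) below, and performing two of type (b). Convolving with $\chi$ amounts to translating the graph and performing $k$ edits of type (c). The affine function and the translation are single maps applied to the whole sequence.

(a) To add $-\gamma\max\{0,t-c\}$ with $\gamma>0$, cut the staircase at a point with $t=c$. Apply $T_{0,-\gamma,\gamma c}$ to the later part, and fill the gap with a vertical piece.

(b) To impose $t\ge c$ or $t\le c$, cut at a point with $t=c$. Replace the unwanted part by a vertical ray.

(c) To convolve with the function $\alpha t$ on $[0,\delta]$, cut at a point with $\lambda=\alpha$. Apply $T_{\delta,0,\alpha\delta}$ to the later part, and fill the gap with a horizontal piece.

These rules are correct by (8), and they keep the copied stretches consecutive. We maintain the ends of the domain separately. If $c$ lies outside the domain, edit (a) adds an affine function and edit (b) does nothing.

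A cutting point lies on a bracket for the test that calls a point early when $t<c$, or when $\lambda>\alpha$. Lemma 2 finds it. We then locate the item containing it and split that item, inverting its map if it is a copy. Thus each edit takes $O(\log^4m)$ time and adds $O(1)$ items. ∎

### 7.3 *The Complete Algorithm.*

In each composition of $v$ from $u$ and $w$, name the parts so that $|u|\ge|w|$.

1. Working upward, obtain explicit versions of $\varphi_v$ and $\check\varphi_v$ from those for $u$. Use (7) and Lemma 4, with the function for $w$ as $\chi$.

2. Working downward from the explicit function of the return arc, obtain $\psi_u$ from $\psi_v$ by Lemma 4, with $\chi=\varphi_w$ or $\check\varphi_w$.

3. In the same pass, link $\psi_v$ to $\psi_w$ by Lemma 3, with $\chi=\varphi_u$ or $\check\varphi_u$. Then start an edited copy of $\psi_w$, consisting of one item with the identity map.

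4. Link each $\psi_p$ to $V_p$ by Lemma 3.

*Justification.* An arc lies in the smaller part of at most $\log_2m$ compositions. Hence every chain has $O(\log m)$ links, and the sum of $|w|$ over all compositions is $O(m\log m)$.

When a function $\varphi_w$ is read, collinear items are joined, leaving at most $|w|$ linear pieces. By induction the sequence for $\varphi_v$ has $O(|v|)$ items, so reading $\varphi_w$ takes $O(|w|)$ time. The smaller parts absorbed into any one sequence are disjoint, so every sequence has $O(m)$ items. Lemma 4 now bounds the total time by $O(m\log^5m)$.

To answer a query, first bracket the test $\lambda>0$ on $\Gamma(V_p)$. This yields a point with $\lambda=0$, and so the maximum of $V_p$. If that is below $a_0$, then (2) cannot be met.

Otherwise let $t^*=\max\{t:V_p(t)\ge a_0\}$, and call a point early if $\lambda>0$ or $z\ge a_0$. This is a test, since $z$ is nonincreasing once $\lambda\le0$. Finite early points have $t\le t^*$, and finite late points have $t>t^*$. If the bracket ends at $+\infty$, then $t^*$ is the right end of the domain. Otherwise the bracket is horizontal, and one linear equation gives $t^*$. Minima are found by the same construction with all flows negated. This proves Theorem 4. ∎

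## 8. A Lower Bound

An *algebraic computation tree* uses the operations $+,-,\times,\div$ and branches on the signs of computed numbers. For a fixed family of sets, the algorithm of Theorem 3 is of this kind.

**THEOREM 5.** *An algebraic computation tree that finds the maxima of all $n$ continuous variables under* (1) *and* (2) *needs $\Omega(n\log n)$ sign tests in the worst case. This holds even when the sets, the weights and $a_0$ are fixed in advance, so that only the bounds vary.*

*Proof.* Let $n=3q$; for other $n$, add variables fixed at zero. Let $G$ be the continuous function on $[0,q]$ with $G(0)=0$ and slope $k+1$ on $[k-1,k]$. Put $M=G(q)=q+q(q+1)/2$.

For $i=1,\dots,q$, take variables $y_i,z_i,w_i$ with weights $i,0,-1$. Given $u\in(0,M)^q$, impose

$$0\le y_i\le1,\qquad 0\le z_i\le u_i,\qquad 0\le w_i\le M,\qquad u_i\le z_i+w_i\le M.$$

Fix the sum of all variables at $q+\sum_iu_i$, and let $a_0=-q$.

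Suppose $w_i=u_i+\tau$ with $\tau\ge0$. Then $\sum_jy_j\le q-\tau$. Hence $\tau\le q$, and the $y_j$ contribute at most $q(q+1)/2-(G(\tau)-\tau)$. Therefore

$$Ax\le M-q-G(\tau)-u_i,$$

and (2) requires $G(\tau)\le M-u_i$.

Conversely, suppose this inequality holds. Put $z_i=0$, and put $z_j=u_j$ and $w_j=0$ for $j\ne i$. Starting from $y=(1,\dots,1)$, remove $\tau$ units in order of increasing weight. This attains the displayed bound, and it is feasible because $u_i+\tau\le u_i+G(\tau)\le M$. Consequently

$$\max w_i=u_i+G^{-1}(M-u_i).$$

When $G(k-1)<M-u_i<G(k)$, this is an affine function of $u_i$ with slope $k/(k+1)$. So there are $q^q$ open boxes of inputs $u$ on which the required outputs are distinct affine maps.

A tree making at most $h$ tests has at most $3^h$ leaves, and the output at each leaf is a rational map of $u$. In each box, some leaf is reached on a set of positive measure. Its rational map must then be identical to the affine map of that box. Hence $3^h\ge q^q$. ∎

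Thus sorting the weights beforehand, as is assumed in [6], cannot remove the logarithm from Theorem 3.

## 9. Integer Solutions

Glover's rounding principle carries both algorithms over to integer flows.

**THEOREM 6.** *Suppose that all $L_k$ and $U_k$ are integers, and let $[t^-,t^+]$ be the nonempty continuous range of $f_p$ under the bounds and* (2). *The values taken by $f_p$ on integer solutions are exactly the integers in this range, and there is at least one. The conclusions of Theorems* 3 *and* 4 *hold for integer flows, with one rounding per answer.*

*Proof.* In an arborescence, Lemma 1 produces integer vectors $b^e$ and $d^e$. So $x^0$ is an integer solution, and (6) is an integer vector whenever $t$ is an integer. If also $t\in[t^-,t^+]$, this vector satisfies (2), since it is a best solution with that value of $f_p$. The integer extremes are therefore $\lceil t^-\rceil$ and $\lfloor t^+\rfloor$, and §6.2 lists the corresponding solutions.

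For series-parallel networks, use the fact that a feasible circulation problem with finite integer bounds and a linear objective has an integer optimum [4]. Apply it once to the given bounds, and once with $f_p$ fixed at an integer $t\in[t^-,t^+]$. ∎

## 10. A Numerical Example

Take weights $(6,4,3,1)$, the bounds $0\le x\le(3,2,4,4)$, and

$$1\le x_1+x_3\le5,\qquad 1\le x_2+x_4\le6,\qquad 4\le x_1+x_2+x_3+x_4\le6.$$

We maximize $x_2+x_4$ with $a_0=19$. The sink is terminal 5, and $S_e=\{2,4\}$. Lemma 1 gives the following pairs.

| Terminals on the tail side | Bounds | $b$ | $d$ |
|---|---|---|---|
| $\{2,4\}$ (arc $e$) | $[1,6]$ | $(0,1,0,0,0)$ | $(0,1,0,4,0)$ |
| $\{1,3\}$ | $[1,5]$ | $(1,0,0,0,0)$ | $(2,0,2,0,0)$ |
| $\{5\}$ | $[-6,-4]$ | $(0,0,0,0,-6)$ | $(0,0,0,0,2)$ |
| $\{1,3,5\}$ (arc $\bar e$) | $[-6,-1]$ | $(1,0,0,0,-6)$ | $(2,0,2,0,0)$ |

Here $s^0=4$, so $x^0=(3,2,1,0,-6)$, $r=3$, $t^0=2$, $Ax^0=29$ and $\sigma=10$. For $\tau\ge0$ we have $C_1(\tau)=2\tau$ and $C_2(\tau)=3\max\{0,\tau-1\}$.

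Divide the top block into $\{1,2,3\}$ and $\{4,5\}$, and the first of these into $\{1,2\}$ and $\{3\}$. Instruction 2 of §6.1 examines the pairs $(\tau_1,\tau_2)=(0,-1),(0,1),(4,1),(4,1)$ and moves right each time. It ends with $I_2=\{1\}$ and $J_2=[1,3]$. Instruction 3 then moves left to $I_1=\{4\}$.

Instruction 4 solves $5\tau-3\le10$ on $[1,3]$, giving $\tau^*=13/5$. The maximum of $x_2+x_4$ is therefore $23/5$, attained at $(7/5,2,0,13/5)$ with weight $19$. The integer maximum is $4$, attained at $(2,2,0,2)$ with weight $22$.
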